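# A Short Proof of the Convergence Criterion for a Two-Step Iterative Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salkuyeh and Fahim determined the parameters for which their two-step iterative refinement converges from all initial guesses, for a symmetric positive definite system with a nonnegative shift, in exact arithmetic. We give a short proof of their theorem. Both sufficiency and necessity follow from one identity, obtained by expanding two squares. No iteration matrix is formed, and no criterion for the location of polynomial roots is used or reproved.

**Keywords:** iterative refinement, two-step method, symmetric positive definite matrix, Lyapunov function, convergence.

## 1. Introduction

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD), let $b\in\mathbb{R}^n$, and let $x^*$ be the solution of

$$Ax=b. \tag{1}$$

When $A$ is ill-conditioned, a computed solution of (1) often has to be refined. Wilkinson's procedure [5] corrects it repeatedly by solving systems with the matrix $A$. Wu, Shao and Zhu [12] used the shifted matrix $\alpha I+A$, $\alpha\ge0$, for these corrections. Salkuyeh and Fahim [8] added a second parameter $\beta\in\mathbb{R}$ and obtained the two-step method

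$$(\alpha I+A)x_{m+1}=(\alpha+\beta)x_m-\beta x_{m-1}+b,\qquad m=1,2,\ldots. \tag{2}$$

Their main result [8, Theorem 2] gives the exact interval of values of $\beta$ for which (2) converges from all initial guesses. Rounding errors are not considered in that theorem or in this paper.

The proof in [8] writes (2) as a one-step iteration of dimension $2n$ and relies on the spectral radius test for convergence. It factors the characteristic polynomial into quadratics, quotes from [1] the condition for the roots of a real quadratic to lie in the open unit disc, and solves the resulting inequalities separately for $\beta\ge0$ and $\beta<0$. This condition is the degree-two Schur–Cohn, or Jury, criterion. It is also the tool in recent analyses of related methods, such as [11].

A second approach is to follow a quadratic form along the iterates. This idea goes back to Lyapunov, and Stein [10] developed it for matrix iterations. Parks [7] and Kalman [2] connected it with the Schur–Cohn criterion, and their work is the closest in method to ours. For two-step recurrences there is also the energy identity for three-level difference schemes; see Samarskii [9]. That energy controls only the differences $x_{m+1}-x_{m-1}$, so a further argument is needed to obtain convergence. For the heavy-ball method, Liu et al. [3] add a correction term to such an energy and then estimate the result. Merkulov and Oseledets [6] give a very simple Lyapunov function, but they assume that the method converges and that its characteristic roots form conjugate pairs. For a systematic way of finding quadratic convergence certificates, see [4].

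In this paper we use a quadratic form whose decrement is a weighted square of the error $x_m-x^*$ itself. Along an eigenvector for the smallest eigenvalue of $A$, the weight is positive exactly when $\beta$ lies in the interval of [8]. Each direction of the theorem then takes a few lines.

Section 2 contains the proof and compares it with the earlier arguments. Section 3 works through two exact examples, and Section 4 concludes.

## 2. New proof

We use two elementary facts about a real symmetric matrix $B$. The eigenvalues of a polynomial $f(B)$ are the values of $f$ at the eigenvalues of $B$, and $y^TBy\ge\lambda_{\min}(B)\|y\|_2^2$ for all $y$.

**Theorem 1.** (Salkuyeh and Fahim [8]) *Suppose that $A$ is SPD with smallest eigenvalue $\lambda$, and that $\alpha\ge0$ and $\beta\in\mathbb{R}$. The sequence (2) converges for all $x_0,x_1\in\mathbb{R}^n$ if and only if*

$$-\Big(\alpha+\frac{\lambda}{2}\Big)<\beta<\alpha+\lambda. \tag{3}$$

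*In that case its limit is $x^*$.*

**Proof.** Any limit of (2) solves (1), so convergence means that $e_m=x_m-x^*$ tends to zero. Put

$$M=A+\alpha I,\qquad P=A+(\alpha-\beta)I,\qquad Q=A+2(\alpha+\beta)I.$$

These symmetric matrices commute with $A$ and with each other, and $4M-A-Q=2P$. The smallest eigenvalues of $P$ and $Q$ are

$$p=\lambda+\alpha-\beta,\qquad q=\lambda+2(\alpha+\beta).$$

For $m\ge1$ define

$$u_m=Me_m-\beta e_{m-1},\qquad v_m=Me_m+\beta e_{m-1},\qquad V_m=u_m^TQu_m+v_m^TAv_m.$$

By (1) and (2) we have $Me_{m+1}=(\alpha+\beta)e_m-\beta e_{m-1}$. Subtracting and adding $\beta e_m$ gives

$$u_{m+1}=u_m-Ae_m,\qquad v_{m+1}=Qe_m-v_m.$$

We expand the two squares in $V_{m+1}$ and use $u_m+v_m=2Me_m$:

$$\begin{aligned}
V_m-V_{m+1}&=2e_m^TAQ(u_m+v_m)-e_m^TAQ(A+Q)e_m\\
&=e_m^TAQ(4M-A-Q)e_m\\
&=2e_m^TAPQe_m.
\end{aligned} \tag{4}$$

*Sufficiency.* If (3) holds, then $p,q>0$. Hence $V_m\ge0$, and every eigenvalue of $APQ$ is at least $\lambda pq>0$. Summing (4) gives

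$$2\lambda pq\sum_{m=1}^{\infty}\|e_m\|_2^2\le V_1, \tag{5}$$

so $e_m\to0$.

*Necessity.* Suppose that (3) fails. Then $\beta\ne0$. Also $pq\le0$, since $pq$ is a concave quadratic in $\beta$ that vanishes at the two ends of the interval (3). Take a unit vector $z$ with $Az=\lambda z$, and start from

$$e_0=(\alpha+\lambda)z,\qquad e_1=\beta z. \tag{6}$$

Then $u_1=0$ and $v_1=2\beta(\alpha+\lambda)z\ne0$, so $V_1>0$. Every $e_m$ is a multiple of $z$, so (4) reads

$$V_{m+1}-V_m=-2\lambda pq\|e_m\|_2^2\ge0.$$

Thus $V_m\ge V_1>0$ for all $m$. Since $e_m\to0$ would force $V_m\to0$, the sequence does not converge. $\square$

The proof is complete, and the rest of this section only relates it to earlier work.

The function $V_m$ is a rescaled form of a classical object. Let $n=1$ and $a=\alpha+\lambda$. The Schur–Cohn form of the polynomial $a\mu^2-(\alpha+\beta)\mu+\beta$ is

$$S(\xi,\eta)=(a^2-\beta^2)(\xi^2+\eta^2)-2(\alpha+\beta)(a-\beta)\xi\eta,$$

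and $pV_m=2S(ae_m,\beta e_{m-1})$. The use of such forms as Lyapunov functions is the idea of [2, 7]. Our simplification is to remove the factor $p$ and pass to the variables $u_m,v_m$. In these variables the form consists of two squares, each updated by a single term. It stays useful when $p=0$, and it applies to vectors directly.

For comparison, the three-level energy of [9], written for (2), is

$$E_m=(e_m+e_{m-1})^TA(e_m+e_{m-1})+(e_m-e_{m-1})^TQ(e_m-e_{m-1}).$$

Its decrement is $2(e_{m+1}-e_{m-1})^TP(e_{m+1}-e_{m-1})$. Under (3), summation gives $e_{m+1}-e_{m-1}\to0$, and one must return to the recurrence to deduce $e_m\to0$. Moreover, this decrement does not change sign at the left end of (3). Identity (4) needs no second step, and the factor $pq$ detects both ends at once.

## 3. Illustrative examples

Both examples take $n=1$, $A=1$, $b=0$ and $\alpha=0$. The error then satisfies $e_{m+1}=\beta(e_m-e_{m-1})$, and (3) becomes $-\frac12<\beta<1$. All values are exact.

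**Example 1.** Let $\beta=\frac12$, $e_0=0$ and $e_1=1$. Here $p=\frac12$ and $q=2$, so (4) says that $V_m-V_{m+1}=2e_m^2$. Table 1 shows that $V_m$ decreases even at a step where $|e_m|$ grows.

Table 1. The error and the function $V_m$ in Example 1.

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $e_m$ | $1$ | $1/2$ | $-1/4$ | $-3/8$ | $-1/16$ |
| $V_m$ | $3$ | $1$ | $1/2$ | $3/8$ | $3/32$ |

**Example 2.** At either end of the interval we have $pq=0$, so $V_m$ is constant. We use the starting values (6), namely $e_0=1$ and $e_1=\beta$. For $\beta=1$ the errors repeat the block $1,1,0,-1,-1,0$, and $V_m=4$. For $\beta=-\frac12$ they are

$$e_m=\tfrac23(-1)^m+\tfrac13\,2^{-m},$$

and $V_m=1$. The first failure comes from a pair of nonreal characteristic roots on the unit circle, and the second from the root $-1$. The proof of Theorem 1 does not need to distinguish between them.

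## 4. Conclusion

We have proved the criterion of Salkuyeh and Fahim under its original hypotheses, that $A$ is SPD and $\alpha\ge0$, including the failure of convergence at both endpoints. Identity (4) replaces the block iteration matrix, its characteristic polynomial, the spectral radius test, the quadratic root criterion and the case distinction on the sign of $\beta$. Within the interval (3), it also gives the explicit bound (5) on the sum of the squared errors.
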